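# The cost of strict linear pricing in large day-ahead electricity auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

European day-ahead auctions use uniform prices, never execute a block order at a loss, and pay no compensation. We determine what this rule costs in a random model of a market dominated by block orders. The model has a fixed number of markets and no network constraints. It has $n$ independent blocks whose quantities and values have a bounded, mildly regular joint density, and hourly curves of depth $1\le\lambda\le n^{1-\alpha}$. All results hold with probability tending to one.

With interpolated curves, the least opportunity cost achievable under European rules is asymptotically *eight* times the minimal uplift of convex hull pricing, for every distribution in the model. When the marginal blocks are two-sided, the European welfare gap is an explicit multiple of the duality gap, between four and eight. When they are one-sided, for instance all offers, the multiple is one. Welfare maximization then paradoxically rejects $(n/\lambda)^{1/2+o(1)}$ blocks where $O(\log n)$ would suffice, and we find the exponent of the trade-off between welfare and opportunity costs.

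The Benders-like decomposition of Madani and Van Vyve, with best-bound node selection, solves these instances with polynomially many relaxations. With nondegenerate stepwise curves and two-sided blocks, it needs $\exp((n/\lambda)^{1-o(1)})$ cuts under every branching and node selection rule.

**Keywords:** auctions/bidding, block orders, equilibrium prices, convex hull pricing, Benders decomposition, probabilistic analysis.

**JEL classifications:** C61, D44

## 1 Introduction

### Block orders, uplifts and European rules

A block order must be executed in full or not at all. Markets with such orders often have no Walrasian equilibrium, and two remedies compete. Convex hull pricing [6] executes a welfare maximizing allocation and compensates the participants who would have preferred another quantity. The smallest total compensation, or uplift, is the duality gap $\Gamma_0$ of the welfare problem. European exchanges pay no uplift. They keep hourly orders at equilibrium and forbid losses, and in return they may reject a block that is profitable at the published prices. Such a block is called *paradoxically rejected*.

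Madani and Van Vyve [10] gave a primal-dual formulation of the European problem and a Benders-like decomposition, with cuts stronger than those of Martin, Müller and Pokutta [12]. Their paper leaves two questions. The first is what happens if one minimizes the opportunity costs of rejected blocks instead of maximizing welfare. They later formulated that problem, and showed by an example that the two objectives can differ [11]. The second is why the decomposition deteriorates on instances made almost entirely of blocks. They suggest that it enumerates many selections for which no prices exist [10, Section 6.3].

Both questions require a quantitative description of the European outcome in a large market. The Shapley–Folkman argument [14] bounds the duality gap, but it ignores the European price constraints. Those constraints have been studied by simulation [13] and compared with convex hull pricing [15]. Hübner [7] analyses the duality gap of random markets in which convex orders outnumber blocks. For random 0/1 programs without price constraints, gaps of order $\log^2 n/n$ are known [2, 4, 8], and they lead to polynomial branch-and-bound trees [2, 3]. We know of no earlier sharp asymptotics for the European rule.

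### Contribution and structure of this article

We study markets in which $n$ random blocks face hourly curves of much smaller depth $\lambda$. Let $\Gamma_E$ be the gap between the continuous relaxation and the best European welfare. Let $\Omega_{\min}$ be the least total opportunity cost of a European outcome. Under the assumptions of Section 2.3, we obtain the following comparison with the benchmark $\Gamma_0$.

| Curves and marginal blocks | $\Gamma_E/\Gamma_0$ | $\Omega_{\min}/\Gamma_0$ | Decomposition |
|---|---|---|---|
| Interpolated, two-sided | $\to\gamma\in(4,8]$ | $\to 8$ | polynomial (best-bound) |
| Interpolated, one-sided | $\to1$ | $\to 8$ | polynomial (best-bound) |
| Nondegenerate stepwise, two-sided | $\ge(n/\lambda)^{2-o(1)}$ | $\ge(n/\lambda)^{2-o(1)}$ | $\ge\exp((n/\lambda)^{1-o(1)})$ cuts |

The factor eight has a simple origin. An imbalance among the blocks moves the price. This affects welfare only to second order, but it affects the profitability of a block to first order. Keeping opportunity costs small therefore requires twice as many binary digits of balance. The cost of balancing is quadratic in the number of digits, which gives a factor four. A further factor two arises because the auctioneer may reject profitable blocks but may not accept unprofitable ones.

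Three ideas are borrowed. Counting selections by their reduced costs goes back to Goldberg and Marchetti-Spaccamela [5]. Its use for bounding a search tree is due to Dey, Dubey and Molinaro [3]. The covering argument in Lemma 7 adapts one of Lueker [9]. The main new difficulty is that the selection determines the price, which in turn determines which blocks may be selected.

Section 2 describes the model. Section 3 treats interpolated curves and Section 4 stepwise curves. Section 5 analyses the decomposition. The probabilistic lemmas are proved in the appendices.

## 2 Day-ahead Markets with Random Block Orders

### 2.1 Description and notations

**Markets.** There are $d$ markets, for example $d$ periods in one area, and no network constraints.

**Block orders.** Block $j\in\{1,\dots,n\}$ has a quantity vector $q_j\in\mathbb R^d$, with purchases counted positively, and a total value $v_j$. Its surplus at prices $p$ is $s_j(p)=v_j-q_j\cdot p$. A *selection* is a vector $y\in\{0,1\}^n$, and $Qy=\sum_jy_jq_j$.

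**Hourly orders.** In market $i$, these are aggregated into a nondecreasing net supply curve $\sigma_i$, defined for all real prices. Write $\sigma=(\sigma_1,\dots,\sigma_d)=\partial H$, where the convex function $H$ is the total surplus of hourly orders. For a constant $C_0$ and a *depth* $\lambda$, we consider two cases.

- *Interpolated curves.* Each $\sigma_i$ is continuous and piecewise linear, with slopes in $[\lambda/C_0,C_0\lambda]$.
- *Stepwise curves.* Each $\sigma_i$ is a staircase. Consecutive limit prices are at distances in $[1/(C_0\lambda),C_0/\lambda]$, and the volume at each limit price lies in $[1/C_0,C_0]$.

Throughout, $c$ and $C$ denote positive constants independent of $n$, which may change from line to line. In both cases, $z\in\sigma(p)$ and $z'\in\sigma(p')$ imply

$$|z-z'|\le C(1+\lambda|p-p'|),\qquad \lambda|p-p'|\le C(1+|z-z'|).\tag{1}$$

We call $p$ a *price for* $y$ if $Qy\in\sigma(p)$. With interpolated curves it is unique, and we denote it by $p(y)$. Welfare is $W(y)=\sum_jv_jy_j-H^*(Qy)$, where $H^*$ is the convex conjugate of $H$.

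**Definition 1.** *A European outcome is a selection $y$ with a price $p$ for it such that $s_j(p)\ge0$ whenever $y_j=1$. Its opportunity cost is $\Omega=\sum_{j:y_j=0}s_j(p)^+$.*

### 2.2 Duality, uplifts and opportunity costs

The dual function is $D(p)=\sum_js_j(p)^++H(p)$. By convex duality, $W^{\rm rel}:=\max_{[0,1]^n}W=\min D$. For all $p$ and all $y\in[0,1]^n$,

$$D(p)-W(y)=K_p(y)+\Delta_p(y),\tag{2}$$

where

$$K_p(y)=\sum_j\big(s_j(p)^+-y_js_j(p)\big),\qquad \Delta_p(y)=H(p)+H^*(Qy)-p\cdot Qy .$$

All terms of $K_p$ are nonnegative. If $p'$ is a price for $y$ and $z\in\sigma(p)$, convexity gives

$$0\le\Delta_p(y)\le|Qy-z|\,|p'-p|.\tag{3}$$

With interpolated curves, up to constant factors,

$$\Delta_p(y)\asymp|Qy-\sigma(p)|^2/\lambda\asymp\lambda|p(y)-p|^2.\tag{4}$$

Put $\Gamma(y)=W^{\rm rel}-W(y)$. For a European outcome, (2) gives

$$\Omega=K_p(y)=\Gamma(y)+\big(D(p)-W^{\rm rel}\big).\tag{5}$$

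Let $\Gamma_0$ be the minimum of $\Gamma$ over all selections. It is also the minimum of (2) over selections and prices, that is, the minimal uplift. Let $\Gamma_E$ and $\Omega_{\min}$ be the minima of $\Gamma$ and $\Omega$ over European outcomes. Then $\Gamma_0\le\Gamma_E\le\Omega_{\min}$.

### 2.3 The random model

The dimension $d$ is fixed and $n\to\infty$. The following assumptions are in force throughout.

**(A1)** The pairs $(q_j,v_j)$ are independent, with a common bounded density $f$ of bounded support.

**(A2)** The curves are deterministic, and $1\le\lambda\le n^{1-\alpha}$ for a fixed $\alpha>0$.

**(A3)** The prices $p_n$ that clear the average market, defined by $n\,\mathbb E[q\,1_{v>q\cdot p_n}]\in\sigma(p_n)$, converge to some $p^\circ$. For almost every $q$, the density $f$ is continuous at $(q,q\cdot p^\circ)$, and $\rho:=\int f(q,q\cdot p^\circ)\,dq>0$.

The probability measure $\nu(dq)=\rho^{-1}f(q,q\cdot p^\circ)\,dq$ is the law of the quantity of a marginal block.

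**Definition 2.** *The market is two-sided if $0$ is interior to the convex hull of the support of $\nu$. It is one-sided if there are $\zeta\in\mathbb R^d$ and $r_0>0$ such that $q\cdot\zeta\ge1$ for every $(q,v)$ in the support of $f$ with $|v-q\cdot p^\circ|\le r_0$.*

A market in which $\nu$ is symmetric between purchases and sales is two-sided. A market whose blocks are all offers, with total quantity bounded away from zero, is one-sided.

We set

$$L=\ln(n/\lambda),\qquad u=\frac{3d^2}{8\pi^2\rho}\,\frac{L^2}{n}.$$

Note that $\alpha\ln n\le L\le\ln n$. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $\sim$ and $o(1)$ refer to convergence in probability.

## 3 Markets with Interpolated Preference Curves

The results are stated first and proved in Section 3.3.

### 3.1 The cost of European rules

**Theorem 1.** *With interpolated curves, $\Gamma_0\sim u$ and*

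$$\Omega_{\min}\sim 8\,\Gamma_0 .$$

*Every European outcome attaining $\Omega_{\min}$ paradoxically rejects $\big(\tfrac{6\ln2}{\pi^2}+o(1)\big)dL$ blocks.*

The welfare gap depends on the shape of $\nu$, through

$$\psi(x)=\frac{\pi^2}{6}-\int_{-\infty}^x\ln(1+e^t)\,dt,\qquad \kappa=\sup_{\xi\in\mathbb R^d}\int\psi(\xi\cdot q)\,\nu(dq).$$

**Theorem 2.** *With interpolated curves in a two-sided market,*

$$\Gamma_E\sim\gamma\,\Gamma_0,\qquad \gamma=\frac{2\pi^2}{3\kappa}\in(4,8].$$

*One has $\gamma=8$ if and only if $\int q\,d\nu=0$. W.h.p., every European outcome of maximal welfare has $\Omega=O(u)$.*

**Theorem 3.** *With interpolated curves in a one-sided market:*

*(i) $\Gamma_E\sim\Gamma_0$.*

*(ii) Every European outcome of maximal welfare has $\Omega=(n/\lambda)^{1+o(1)}\Gamma_0$, and paradoxically rejects $(n/\lambda)^{1/2+o(1)}$ blocks.*

*(iii) For fixed $g\in(1,4)$, the least opportunity cost of a European outcome with $\Gamma(y)\le g\,\Gamma_0$ is*

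$$(n/\lambda)^{\,2-\sqrt g+o(1)}\;\Gamma_0 .$$

In a one-sided market, then, the European rule costs almost no welfare, but maximizing welfare is expensive for the rejected bidders. By Theorem 1, accepting a welfare gap of about $8\Gamma_0$ reduces their opportunity costs by a factor $(n/\lambda)^{1+o(1)}$.

### 3.2 Block selections near the margin

The lemmas of this subsection hold for both kinds of curves.

Let $\mathcal G$ be the set of points of $n^{-1}\mathbb Z^d$ within distance $2L/\sqrt n$ of $p_n$. For $p\in\mathcal G$, put $t_j=n\,s_j(p)/L$. Block $j$ is *near* if $|t_j|\le L^2$, and *far* otherwise. Let $\mathcal N_p$ be the list of near blocks, with their indices. Fix a choice $\sigma^\circ(p)\in\sigma(p)$, and define

$$\tau_p=\sigma^\circ(p)-\sum_{j\text{ far},\,t_j>0}q_j,\qquad Z(p)=\sum_{j\text{ near},\,t_j>0}q_j-\tau_p .$$

An event indexed by $p$ is *very likely* if its probability is at least $1-e^{-cL}$ for large $n$, uniformly in $p\in\mathcal G$. Let $\mu=\rho\,dt\,\nu(dq)$.

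**Lemma 1.** *Let $g$ be measurable with $|g(t,q)|\le Ce^{-c|t|}$, and let $\eta>0$. Very likely, $L^{-1}\sum_{j\text{ near}}g(t_j,q_j)$ is within $\eta$ of $\int g\,d\mu$. The same holds when the blocks carry independent random marks on which $g$ depends.*

**Lemma 2.** *There is a finite family $\mathcal B$ of balls of positive $\nu$-measure with the following properties.*

*(a) For every unit vector $x$, there is a ball of $\mathcal B$ throughout which $q\cdot x\ge c$, or one throughout which $q\cdot x\le-c$. In a two-sided market, balls of both kinds exist.*

*(b) W.h.p., for all $p$ with $|p-p^\circ|\le c$, all intervals $I\subseteq[-c,c]$ of length at least $L^2/n$, and all $B\in\mathcal B$,*

$$cn|I|\le\#\{j:s_j(p)\in I,\ q_j\in B\}\le\#\{j:s_j(p)\in I\}\le Cn|I|.$$

Let $p^*$ minimize $D$, and let $\bar p$ be a closest point of $n^{-1}\mathbb Z^d$. This *reference price* depends on all the blocks. Part (b) of the next lemma lets us treat it as if it were fixed.

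**Lemma 3.** *(a) W.h.p., $\bar p\in\mathcal G$.*

*(b) For $p\in\mathcal G$, let $E_p$ be a measurable set of pairs $(\mathcal N,\tau)$. Suppose that*

$$\frac1{|\mathcal G|}\sum_{p\in\mathcal G}\int_{|\tau|\le L^4}\mathbb P\big((\mathcal N_p,\tau)\in E_p\big)\,d\tau\le e^{-cL}.$$

*Then w.h.p. $(\mathcal N_{\bar p},\tau_{\bar p})\notin E_{\bar p}$. In particular, a very likely property of $\mathcal N_p$ holds w.h.p. at $\bar p$.*

*(c) For every $\eta>0$, w.h.p. $|Z(\bar p)|\le\eta L$ and $D(\bar p)-W^{\rm rel}\le\eta L/n$.*

*(d) W.h.p., every $p$ with $|p-\bar p|\ge L^3/n$ satisfies $D(p)-W^{\rm rel}\ge cn\min(|p-\bar p|^2,1)$. If the curves are interpolated and also $|p-\bar p|\le c$, then $D(p)-W^{\rm rel}\le Cn|p-\bar p|^2$.*

A *near selection* assigns $y_j\in\{0,1\}$ to the near blocks. We identify it with the full selection that accepts exactly those far blocks with $t_j>0$. Then

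$$Qy-\sigma^\circ(p)=\sum_{j\text{ near}}y_jq_j-\tau_p .$$

At the price $p+L\delta/n$, block $j$ has surplus $(L/n)(t_j-\delta\cdot q_j)$. We therefore call a near selection *$\delta$-admissible* if it rejects every near block with $t_j<\delta\cdot q_j$, and we put

$$k_\delta(y)=\frac1L\sum_{j\text{ near}}\Big((t_j-\delta\cdot q_j)^+-y_j(t_j-\delta\cdot q_j)\Big).$$

Changing the status of a far block adds more than $L^3/n$ to $K_{\bar p}$. By (2) and Lemma 3(c), every selection with $\Gamma(y)=O(u)$ is thus w.h.p. a near selection at $\bar p$. For near selections at $\bar p$,

$$\Gamma(y)=\frac{L^2}{n}k_0(y)+\Delta_{\bar p}(y)-o(u).\tag{6}$$

Set $\kappa_0=\pi^2/6$, $\kappa_1=\pi^2/12$ and $\kappa_2=\kappa$, and define

$$G_i(S)=\frac{S^2}{4\rho\kappa_i}\qquad(i=0,1,2).$$

Then $u=G_0(d/2)L^2/n$, and

$$G_0(ad)=4a^2G_0(d/2),\qquad G_1(d)=8G_0(d/2),\qquad G_2(d)=\frac{2\pi^2}{3\kappa}G_0(d/2).\tag{7}$$

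**Lemma 4.** *Fix $R,S>0$. Very likely, each of the following families of near selections has at most $e^{SL}$ members.*

*(a) For fixed $G<G_0(S)$, those with $k_0(y)\le G$.*

*(b) For fixed $G<G_1(S)$, those that are $\delta$-admissible with $k_\delta(y)\le G$, for some $|\delta|\le R$.*

*(c) For fixed $G<G_2(S)$, those with $k_0(y)\le G$ that are $\delta$-admissible for some $|\delta|\le R$.*

*Moreover, for every $\eta>0$ there are $S<d$ and $G>G_1(d)$ such that, for every $R$, the bound $e^{SL}$ very likely holds for the following family.*

*(d) Those that are $\delta$-admissible with $k_\delta(y)\le G$ for some $|\delta|\le R$, and whose number of rejected blocks with $t_j>\delta\cdot q_j$ differs from $6dL\ln2/\pi^2$ by at least $\eta L$.*

A small family cannot balance the market accurately.

**Lemma 5.** *Let $\mathcal Y_p$ be a family of near selections, determined by $\mathcal N_p$ and very likely of size at most $e^{SL}$. If $a>S/d$, then w.h.p. no $y\in\mathcal Y_{\bar p}$ satisfies $|Qy-\sigma^\circ(\bar p)|\le e^{-aL}$.*

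*Proof.* The values $\tau$ within $e^{-aL}$ of some sum $\sum_{j\text{ near}}y_jq_j$, with $y\in\mathcal Y_p$, have volume at most $C|\mathcal Y_p|e^{-adL}$. The integral in Lemma 3(b) is therefore at most $Ce^{(S-ad)L}+CL^{4d}e^{-cL}$. $\square$

For the converse we use acceptance probabilities. A *profile* is a measurable function $\varphi(t,q)\in[0,1]$ with the following properties, for $q$ in a bounded set containing all possible quantities in its interior:

- $|\varphi-1_{t>0}|\le Ce^{-c|t|}$;
- there is an interval of values of $t$ on which $c\le\varphi\le1-c$ for all $q$;
- the balance condition $\int(\varphi-1_{t>0})\,q\,d\mu=0$ holds.

Let $\operatorname{ent}(x)=-x\ln x-(1-x)\ln(1-x)$. The entropy and the costs of a profile are

$$S(\varphi)=\int\operatorname{ent}(\varphi)\,d\mu,\qquad k_\delta(\varphi)=\int\big((t-\delta\cdot q)^+-\varphi\,(t-\delta\cdot q)\big)\,d\mu .$$

**Lemma 6.** *Fix a profile $\varphi$, a vector $\delta$, and numbers $\eta>0$ and $0<a<S(\varphi)/d$. Let $\chi_p$, for $p\in\mathcal G$, be deterministic vectors of norm at most one. W.h.p., there is a near selection $y$ at $\bar p$ that rejects every near block with $\varphi(t_j,q_j)=0$ and satisfies*

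$$k_\delta(y)\le k_\delta(\varphi)+\eta,\qquad |Qy-\sigma^\circ(\bar p)-\chi_{\bar p}|\le e^{-aL}.$$

### 3.3 Proofs of Theorems 1, 2 and 3

All assertions below hold w.h.p., and $\eta>0$ is arbitrarily small.

**Three profiles.** The function $\psi$ is concave and smaller than $\pi^2/6$. It satisfies $\psi(0)=\pi^2/12$ and $\psi(+\infty)=-\infty$. In a two-sided market, the supremum defining $\kappa$ is therefore attained at some $\xi$, and

$$\kappa\in[\pi^2/12,\pi^2/6),\qquad\int q\,\psi'(\xi\cdot q)\,d\nu=0.\tag{8}$$

By concavity, $\kappa=\pi^2/12$ exactly when $\xi=0$ is stationary, that is, when $\int q\,d\nu=0$.

Let $\Lambda(t)=1/(1+e^{-t})$. For $\beta>0$, define

$$\begin{aligned}
\varphi_0&=\Lambda(\beta t),\\
\varphi_1&=1_{t\ge\delta\cdot q}\,\Lambda\big(\beta(t-\delta\cdot q)\big),&&\delta=-\frac{\ln2}{\beta}\Big(\int qq^{\mathsf T}d\nu\Big)^{-1}\int q\,d\nu,\\
\varphi_2&=1_{t\ge\delta\cdot q}\,\Lambda(\beta t),&&\delta=\xi/\beta\quad\text{(two-sided markets only)}.
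\end{aligned}$$

The integral $\int(\varphi_i-1_{t>0})\,dt$ equals $0$, $\,-\delta\cdot q-\ln2/\beta$ and $\psi'(\xi\cdot q)/\beta$ in the three cases. So all three functions are balanced.

We also have

$$\int\big(t^+-t\,1_{t\ge x}\Lambda(t)\big)dt=\psi(x)-x\psi'(x),\qquad\int_x^\infty\operatorname{ent}(\Lambda(t))\,dt=2\psi(x)-x\psi'(x).$$

To check these identities, compare the derivatives in $x$ and the values at $x=0$. Using them at $x=-\infty$, at $x=0$, and at $x=\xi\cdot q$ together with (8), we find $S(\varphi_i)=2\rho\kappa_i/\beta$. The costs $k_0(\varphi_0)$, $k_\delta(\varphi_1)$ and $k_0(\varphi_2)$ equal $\rho\kappa_i/\beta^2$. Hence, by a choice of $\beta$, *the profile $\varphi_i$ has any prescribed entropy $S>0$ at cost $G_i(S)$.*

**Proof of Theorem 1.**

*The duality gap.* Lemmas 4(a) and 5, with (6) and (7), show that for every fixed $a>0$,

$$|Qy-\sigma(\bar p)|\le e^{-aL}\quad\Longrightarrow\quad\Gamma(y)\ge(4a^2-\eta)u.\tag{9}$$

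If $\Gamma(y)=O(u)$, then (4) and (6) give

$$|Qy-\sigma(\bar p)|\le CLe^{-L/2},\qquad|p(y)-\bar p|\le CLe^{L/2}/n.\tag{10}$$

So (9) applies with any $a<1/2$, and $\Gamma_0\ge(1-o(1))u$.

Conversely, apply Lemma 6 to $\varphi_0$, with $a=1/2$, $\chi=0$ and entropy slightly above $d/2$. By (4), the resulting selection has $\Delta_{\bar p}(y)\le C/n$. Then (6) gives $\Gamma(y)\le(1+\eta)u$.

*Lower bound on $\Omega_{\min}$.* Consider a European outcome with $\Omega\le9u$, and write $p(y)=\bar p+L\delta/n$. By (5), $y$ is a near selection and $D(p(y))-W^{\rm rel}\le9u$. We first bound $\delta$.

Take any vector $\delta'$ of norm $R$. By Lemmas 1 and 2(a), at least $cRL$ blocks change the sign of their surplus between $\bar p$ and $\bar p+L\delta'/n$, and end with absolute surplus at least $cRL/n$. Here $c$ does not depend on $R$. Identity (13) of Appendix A and Lemma 3(c) give

$$D(\bar p+L\delta'/n)-D(\bar p)\ge(cR^2-R)L^2/n .$$

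For a large constant $R$, this exceeds $9u$ on the whole sphere. Convexity of $D$ then implies $|\delta|\le R$. Consequently,

$$|Qy-\sigma(\bar p)|\le CR\lambda L/n=CRLe^{-L}.\tag{11}$$

The selection is $\delta$-admissible, and $\Omega=k_\delta(y)L^2/n$. If $\Omega\le(8-\eta)u$, Lemma 4(b) places $y$ in a family of size $e^{SL}$ with $S<d$. Lemma 5, with $S/d<a<1$, contradicts (11).

*Upper bound on $\Omega_{\min}$.* Take $\varphi_1$ with entropy $S$ slightly above $d$. Choose $1<a<S/d$, and put $\chi_p=\sigma(p+L\delta/n)-\sigma(p)$, which tends to zero. Lemma 6 gives a $\delta$-admissible selection with $k_\delta(y)\le G_1(S)+\eta$ and

$$|p(y)-(\bar p+L\delta/n)|\le Ce^{-(a-1)L}/n .$$

For fixed $p\in\mathcal G$, the expected number of blocks with $|s_j(p+L\delta/n)|\le Ce^{-(a-1)L}/n$ is $O(e^{-(a-1)L})$. So very likely there is no such near block, and by Lemma 3(b) there is none at $\bar p$. No surplus therefore changes sign between $\bar p+L\delta/n$ and $p(y)$, and the outcome is European.

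There are $O(L^3)$ near blocks, so the opportunity cost is $k_\delta(y)L^2/n+o(1/n)$. By (7), $\Omega_{\min}\le(8+o(1))u$.

*Number of paradoxical rejections.* A minimizer of $\Omega$ has $|\delta|\le R$, satisfies (11), and has $k_\delta(y)=G_1(d)+o(1)$. Its paradoxically rejected blocks are its rejected near blocks with $t_j>\delta\cdot q_j$. By Lemma 5, it does not belong to the family in Lemma 4(d). $\square$

**Proof of Theorem 2.** The assertions on the value of $\gamma$ follow from (8) and the sentence after it.

Consider a European outcome with $\Gamma(y)\le9u$ and $p(y)=\bar p+L\delta/n$. Suppose $|\delta|\ge R$. By Lemma 2(a), some ball of $\mathcal B$ has $\delta\cdot q\ge cR$ throughout. The blocks in that ball with $t_j\in[cR/4,cR/2]$ would make a loss, so they are rejected. By Lemma 1, they contribute at least a constant times $R^2$ to $k_0(y)$. For large $R$ this contradicts (6).

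Thus $|\delta|\le R$, and (11) holds. Lemmas 4(c) and 5 now give $\Gamma_E\ge(\gamma-o(1))u$.

For the upper bound, repeat the construction of Theorem 1 with $\varphi_2$ in place of $\varphi_1$, controlling $k_0$. The outcome is European for the same reason as before. By (4), $\Delta_{\bar p}(y)\le C\lambda L^2/n^2=o(u)$. Then (6) and (7) give $\Gamma_E\le(\gamma+o(1))u$.

Finally, let $y$ be a European welfare maximizer, so that $|\delta|\le R$. By Lemma 1, only $O(L)$ surpluses change sign between $\bar p$ and $p(y)$. Identity (13) gives $D(p(y))-W^{\rm rel}=O(u)$, and (5) gives $\Omega=O(u)$. $\square$

**Proof of Theorem 3.** Fix $a\in[1/2,1)$, and put $r=e^{-aL}/\lambda=e^{(1-a)L}/n$. Apply Lemma 6 to $\varphi_0$, with entropy slightly above $ad$, a precision exponent slightly above $a$, and $\chi_p=\sigma(p-r\zeta)-\sigma(p)$. We obtain a near selection with

$$p(y)=\bar p-r(\zeta+o(1)).$$

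Every block with $-L^3/n\le s_j(\bar p)\le r_0/2$ gains a surplus of at least $r/2>L^3/n$. Blocks with a larger surplus remain profitable, because $r\to0$. So the outcome is European.

Also $\Delta_{\bar p}(y)\le C\lambda r^2\le C/n$. By (5), (6) and Lemma 3(d),

$$\Gamma(y)\le(4a^2+\eta)u,\qquad\Omega\le Ce^{2(1-a)L}/n .$$

Taking $a=1/2$ proves (i). Taking $a$ slightly below $\sqrt g/2$ proves the upper bound in (iii), since $\Gamma_0=e^{o(L)}/n$.

Now let a European outcome satisfy $\Gamma(y)\le g\Gamma_0$, and take $\sqrt g/2<a<1$. By (9), $|Qy-\sigma(\bar p)|>e^{-aL}$. Hence

$$|p(y)-\bar p|\ge ce^{(1-a)L}/n.\tag{12}$$

Equation (5) and Lemma 3(d) give $\Omega\ge ce^{2(1-a)L}/n$, which completes (iii).

By (i), a welfare maximizer satisfies (12) for every fixed $a\in(1/2,1)$. Together with (10), this gives $r':=|p(y)-\bar p|=e^{L/2+o(L)}/n$. Therefore $\Omega\asymp nr'^2=e^{L+o(L)}/n$.

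A paradoxically rejected block has $s_j(\bar p)\le L^3/n$ and $s_j(p(y))>0$. Both surpluses are thus $O(r')$ in absolute value. By Lemma 2(b) there are at most $Cnr'$ such blocks. Since their surpluses sum to $\Omega$, there are at least $cnr'$ of them. This proves (ii). $\square$

## 4 Markets with Stepwise Preference Curves

With stepwise curves, the price cannot be adjusted continuously. Call the curves *nondegenerate* if, whenever $\lambda<\sqrt n$, the first coordinate of $p_n$ is at distance at least $1/(C_0\lambda)$ from every limit price of the first market. No condition is imposed when $\lambda\ge\sqrt n$.

**Theorem 4.** *With nondegenerate stepwise curves, w.h.p. $\Gamma_0=O(u)$ and $\Omega_{\min}\ge(n/\lambda)^{2-o(1)}u$. If the market is two-sided, then also $\Gamma_E\ge(n/\lambda)^{2-o(1)}u$.*

*Proof.* Apply Lemma 6 to $\varphi_0$ with $a=1$ and $\chi=0$. By (1) and (3), $\Delta_{\bar p}(y)\le Ce^{-L}/\lambda=C/n$. Hence $\Gamma_0=O(u)$.

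Fix $\eta\in(0,1/2)$ and put $h=e^{-\eta L}/\lambda$. Consider the fraction of points of $\mathcal G$ whose first coordinate is within $h$ of a limit price of the first market. If $\lambda<\sqrt n/L^2$, it is zero by nondegeneracy. Otherwise it is at most

$$C\Big(1+\frac{\lambda L}{\sqrt n}\Big)\frac{h\sqrt n}{L}\le CLe^{-\eta L}.$$

In Lemma 3(b), let $E_p$ contain all pairs for these points $p$, and be empty for the others. It follows that w.h.p. $\bar p$ is not such a point.

The staircase $\sigma_1$ is flat at only countably many volumes. Almost surely, no $y\ne0$ has $(Qy)_1$ equal to one of them. The first coordinate of any price $p$ for $y\neq0$ is then a limit price, and so $|p-\bar p|\ge h$. By (5) and Lemma 3(d), $\Omega\ge cnh^2$. The empty selection satisfies this bound too, since $K_{\bar p}(0)\ge cn$.

In a two-sided market, some ball of $\mathcal B$ has $q\cdot(p-\bar p)\ge ch$ throughout. A European outcome must reject the blocks in that ball with $s_j(\bar p)\in[ch/4,ch/2]$. By Lemma 2(b), (2) and Lemma 3(c), this gives $\Gamma_E\ge cnh^2$.

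Finally, $nh^2=(n/\lambda)^{2-2\eta}/n$, and $\eta$ is arbitrary. $\square$

## 5 The Decomposition Method

The procedure of [10, Section 5] is a branch-and-bound on $W$. At each node, it maximizes $W$ over $[0,1]^n$ subject to the variables fixed and the cuts inherited there. Let $y^*$ be the solution.

- If $y^*$ is fractional, the procedure branches on a fractional variable.
- If $y^*$ is integral and has a European price, it is recorded and the node is closed.
- Otherwise the cut $\sum_{j:y^*_j=1}(1-y_j)\ge1$ is added to the node and its future descendants, and the node is solved again.

A node is discarded if it is infeasible or if its bound does not exceed the best recorded welfare. The cuts remove no European selection from the subtree [10, Theorems 5 and 6]. Under *best-bound* selection, an open node of largest bound is always treated next, and the first European selection found is optimal. Write $W_E=W^{\rm rel}-\Gamma_E$.

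### 5.1 The quadratic case

**Theorem 5.** *With interpolated curves, best-bound node selection and any branching rule, the decomposition w.h.p. finds an optimal European outcome after solving at most*

$$n\,(n/\lambda)^{\sqrt2\,d+o(1)}$$

*relaxations. The exponent $\sqrt2\,d$ can be replaced by $d\sqrt\gamma/2$ in a two-sided market, and by $d/2$ in a one-sided market.*

*Proof.* Let $N$ be the number of selections with $K_{\bar p}(y)\le D(\bar p)-W_E$. An optimal European selection remains feasible at some open node, so every treated node has bound at least $W_E$.

To a node at which we branch, associate the selection $\hat y$ that agrees with its fixed variables and equals $1_{s_j(\bar p)>0}$ elsewhere. By (2),

$$K_{\bar p}(\hat y)\le K_{\bar p}(y^*)\le D(\bar p)-W_E .$$

Nodes with the same $\hat y$ have no conflicting fixed variables, so they lie on one path from the root. There are thus at most $nN$ branchings.

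Each cut is generated by one of the same $N$ selections. No selection generates two cuts, because open nodes have disjoint feasible sets. Hence at most $1+2nN+N$ relaxations are solved.

If $\Gamma_E\le(g+o(1))u$, then Lemma 4(a) and (7) give $N\le e^{(d\sqrt g/2+o(1))L}$. Theorem 1 allows $g=8$ in all cases. Theorems 2 and 3 allow $g=\gamma$ and $g=1$ respectively. $\square$

### 5.2 The linear case

**Theorem 6.** *With nondegenerate stepwise curves in a two-sided market, w.h.p. every complete run of the decomposition generates at least*

$$\exp\big((n/\lambda)^{1-o(1)}\big)$$

*cuts, whatever its branching and node selection rules.*

*Proof.* Keep $\eta$ and $h$ from the proof of Theorem 4, where we showed $\Gamma_E\ge cnh^2$. For a small constant $\theta>0$, call the blocks with $s_j(\bar p)\in[\theta h,2\theta h]$ the *band*. By Lemma 2(b), each ball of $\mathcal B$ contains the quantities of at least $3k$ band blocks, for an integer $k\asymp\theta nh=\theta e^{(1-\eta)L}$.

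*Many selections are better than the European optimum.* Choose $k$ distinct band blocks one after another. When their current total quantity is $z$, take a ball throughout which $q\cdot z\le-c|z|$, and choose any unused band block in it. Since $|z+q|^2\le|z|^2-2c|z|+C$, the total stays bounded. There are at least $2k$ choices at each step, so we obtain at least $(2k)^k/k!\ge2^k$ different sets $F$.

Let $y^F$ accept exactly the blocks with $s_j(\bar p)>0$ that are not in $F$. Lemma 3(c) gives $|Qy^F-\sigma^\circ(\bar p)|\le L$. By (1) and (3),

$$K_{\bar p}(y^F)\le2\theta hk\le C\theta^2nh^2,\qquad\Delta_{\bar p}(y^F)\le CL^2/\lambda=o(nh^2).$$

For small $\theta$, it follows that $W(y^F)>W_E$. At termination no feasible leaf has a bound above $W_E$, so every $y^F$ must have been removed by a cut.

*Each cut removes few of them.* Suppose the cut generated by $y^*$ removes $y^F$ from a node at which it was feasible. Then $y^*\le y^F$ and $W(y^*)\ge W(y^F)$. By (2),

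$$\sum_{j:\,y^F_j=1,\ y^*_j=0}s_j(\bar p)=K_{\bar p}(y^*)-K_{\bar p}(y^F)\le\Delta_{\bar p}(y^F)\le CL^2/\lambda .$$

So $y^*$ rejects at most $k+m$ band blocks, where $m=\lceil CL^2e^{\eta L}/\theta\rceil$. Every set $F$ whose selection is removed by this cut is a $k$-subset of these blocks. The cut therefore removes at most $\binom{k+m}{k}\le n^m$ of the $y^F$.

Since $\eta<1/2$, we have $m\ln n=o(k)$. At least $2^kn^{-m}\ge\exp(ce^{(1-\eta)L})$ cuts are needed. $\square$

The no-good cuts of [12] remove one selection each, so the same lower bound holds for them.

## 6 Conclusions

In the model studied here, strict linear pricing has a sharply defined cost. With interpolated curves, the least opportunity cost is asymptotically eight times the minimal uplift. In a one-sided market, maximizing welfare increases that cost by a polynomial factor. The shape of the hourly curves also governs the decomposition. In a two-sided market, it needs polynomially many relaxations under best-bound selection when they are interpolated, and superpolynomially many cuts when they are stepwise and nondegenerate. This confirms, within the model, the explanation suggested in [10] for its behaviour on instances made of blocks.

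The model has limits. It keeps $d$ fixed, omits congestion, and concerns markets dominated by blocks. Its density assumption excludes flat multi-period blocks and quantities restricted to a grid, and Theorems 4 and 6 rely on the absence of exact volume coincidences. We prove no bound on the running time of the primal-dual formulation of [10]. Whether the factor eight persists with flat blocks and a congested network is a natural next question.

## A Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** The pair $(t_j,q_j)$ has density $(L/n)f(q,q\cdot p+Lt/n)$. Every sequence of points $p\in\mathcal G$ tends to $p^\circ$. By (A3) and dominated convergence, the sum therefore has expectation $L(\int g\,d\mu+o(1))$, uniformly in $p$. Viewed as a sum over all $n$ blocks, it has independent bounded terms and variance $O(L)$. Bernstein's inequality gives the claim, with or without marks. $\square$

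**Proof of Lemma 2.** The points $q$ such that $f$ is continuous and positive at $(q,q\cdot p^\circ)$ have full $\nu$-measure. Since $\nu$ has a density, finitely many of them span $\mathbb R^d$. In a two-sided market, they can be chosen with $0$ interior to their convex hull. Small balls around them satisfy (a). On these balls, $f(q,q\cdot p+s)\ge c$ for $(p,s)$ close to $(p^\circ,0)$.

For fixed $p$, $I$ and $B$, both counts in (b) are binomial with mean of order $n|I|\ge L^2$. Chernoff's bound gives a failure probability of at most $e^{-cL^2}$. Take a union bound over the polynomially many prices and endpoints on a grid of mesh $1/n$. Rounding to this grid changes surpluses by $O(1/n)=o(|I|)$, which proves (b). $\square$

**Proof of Lemma 3.** For any prices $p,p'$ and any $z\in\sigma(p)$, direct expansion gives

$$D(p')-D(p)=-\Big(\sum_{s_j(p)>0}q_j-z\Big)\cdot(p'-p)+T(p,p')+\big[H(p')-H(p)-z\cdot(p'-p)\big].\tag{13}$$

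Here $T(p,p')$ is the sum of $|s_j(p')|$ over the blocks for which exactly one of $s_j(p)$ and $s_j(p')$ is positive. The last bracket is nonnegative. With interpolated curves it is at most $C\lambda|p'-p|^2$.

Suppose both prices are close to $p^\circ$ and $r=|p'-p|\ge L^3/n$. Then, on the event of Lemma 2(b),

$$T(p,p')\asymp nr^2.\tag{14}$$

Indeed, only blocks with $|s_j(p)|\le Cr$ contribute, which gives the upper bound. For the lower bound, take a ball with $q\cdot(p'-p)\ge cr$ throughout, and use its blocks with $s_j(p)\in[cr/4,cr/2]$. If Lemma 2(a) supplies a ball of the other kind, reverse the signs.

(a) At $p=p_n$, choose $z$ as in (A3). The vector in parentheses in (13) is a sum of $n$ bounded centred terms, so w.h.p. its norm is at most $\sqrt{nL}$. On the sphere $|p'-p_n|=L/\sqrt n$, we get $D(p')-D(p_n)\ge cL^2-L^{3/2}>0$. By convexity, $p^*$ lies inside the sphere, and so $\bar p\in\mathcal G$.

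(b) Optimality of $p^*$ gives some $y^*\in[0,1]^n$ with $Qy^*\in\sigma(p^*)$ and $y_j^*=1_{s_j(p^*)>0}$ whenever $s_j(p^*)\ne0$. Using (1) and $|\bar p-p^*|\le C/n$, we obtain

$$|Z(\bar p)|\le C\big(1+\#\{j:|s_j(\bar p)|\le C/n\}\big).\tag{15}$$

By Lemma 2(b), $Z(\bar p)=O(L^2)$ and there are $O(L^3)$ near blocks. Hence w.h.p. $|\tau_{\bar p}|\le L^4$.

Now fix $p\in\mathcal G$. Condition on $\mathcal N_p$ and on the set of far blocks with positive surplus. Except with probability $e^{-cn}$, this set has at least $cn$ members. Their quantities are conditionally independent, with densities bounded by a constant.

We use the following inequality [1]. If $X_1,\dots,X_m$ are independent random vectors in $\mathbb R^d$, and $M(X)$ is the essential supremum of the density of $X$, then

$$M(X_1+\dots+X_m)^{-2/d}\ge e^{-1}\sum_kM(X_k)^{-2/d}.$$

It shows that $\tau_p$ has conditional density at most $Cn^{-d/2}$. Therefore

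$$\mathbb P\big((\mathcal N_p,\tau_p)\in E_p,\ |\tau_p|\le L^4\big)\le Cn^{-d/2}\int_{|\tau|\le L^4}\mathbb P\big((\mathcal N_p,\tau)\in E_p\big)\,d\tau+e^{-cn}.$$

Sum over the $O(L^dn^{d/2})$ points of $\mathcal G$. The total is $O(L^de^{-cL})+o(1)$, which tends to zero.

(c) By Lemma 1 and (b), for every fixed $\eta'>0$ there are w.h.p. at most $C\eta'L$ blocks with $|t_j|\le\eta'$ at $\bar p$. So (15) gives $|Z(\bar p)|=o(L)$. Since $-Z(\bar p)$ is a subgradient of $D$ at $\bar p$,

$$D(\bar p)-D(p^*)\le|Z(\bar p)|\,|\bar p-p^*|=o(L/n).$$

(d) For $L^3/n\le|p-\bar p|\le c$, combine (13), (14) and (c). Convexity extends the lower bound to larger distances. $\square$

## B Proof of Lemma 4

(a) For $\beta>0$, the size of the family is at most

$$\sum_ye^{\beta L(G-k_0(y))}=e^{\beta LG}\prod_{j\text{ near}}\big(1+e^{-\beta|t_j|}\big).$$

By Lemma 1, its logarithm divided by $L$ is very likely at most $\beta G+\rho\kappa_0/\beta$, up to an arbitrarily small error. The minimum over $\beta$ is $2\sqrt{\rho\kappa_0G}<S$.

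For the other parts, cover the ball $|\delta|\le R$ by a finite net of small mesh $\varepsilon$. It suffices to bound the count for all $\delta$ within $\varepsilon$ of one net point $\delta'$. Put $x_j=\delta'\cdot q_j-C\varepsilon$, with $C$ chosen so that $x_j\le\delta\cdot q_j\le x_j+2C\varepsilon$. Every selection concerned rejects the near blocks with $t_j<x_j$.

(b) Use the weight $e^{\beta L(G-k_\delta(y))}$. A block with $t_j<x_j$ contributes a factor of one. Any other block contributes at most $1+e^{-\beta(t_j-x_j-2C\varepsilon)^+}$. By Lemma 1, the normalized logarithm of the count is at most $\beta G+\rho\kappa_1/\beta+O(\varepsilon)$. Optimize $\beta$, then take $\varepsilon$ small.

(c) Use the weight $e^{\beta L(G-k_0(y))}$. The logarithm of the factor of block $j$ is at most

$$1_{t_j\ge x_j}\ln(1+e^{\beta t_j})-\beta t_j^+ .$$

Its integral in $t$ is $\psi(\beta x_j)/\beta$. The function $\psi$ is Lipschitz on bounded sets, and $\int\psi(\beta\delta'\cdot q)\,d\nu\le\kappa$. The normalized logarithm of the count is thus at most $\beta G+\rho\kappa/\beta+O(\varepsilon)$, and we conclude as in (b).

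(d) Take $\beta=\pi^2\rho/(6d)$ and $m=\rho\ln2/\beta=6d\ln2/\pi^2$. Let $N$ be the number of rejected blocks with $t_j>\delta\cdot q_j$. Multiply the weight in (b) by $e^{\vartheta(N-mL)-|\vartheta|\eta L}$, where $\vartheta$ has the sign of the deviation being counted. The normalized logarithm is then at most

$$\beta G+\rho\int_0^\infty\ln(1+e^{\vartheta-\beta t})\,dt-\vartheta m-|\vartheta|\eta+O(\varepsilon).$$

At $G=G_1(d)$, the first three terms equal $d+O(\vartheta^2)$. Choose $|\vartheta|$ small, then $G-G_1(d)$ small, and finally $\varepsilon$ small. The result is below $d$ for both signs of $\vartheta$. $\square$

## C Proof of Lemma 6

We first show that a few random exchanges suffice to reach a prescribed point. Write $B(x,r)$ for the ball of centre $x$ and radius $r$.

**Lemma 7.** *For $c,r>0$, there is $\eta_0>0$ such that the following holds for large $N$. Let $w_1,\dots,w_N$ be independent, each with density at least $c$ on $B(0,r)$. Let $X\subseteq B(\tau,\eta_0N)$ have volume at least $e^{-\eta_0N}$. Then, with probability at least $1-e^{-\eta_0N}$, there is a set $J$ with $\tau\in X+\sum_{k\in J}w_k$.*

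*Proof.* Some ball $B(x,r/8)$, with $|x-\tau|\le\eta_0N+r$, contains a part $Y$ of $X$ of volume at least $e^{-2\eta_0N}$. We reveal the $w_k$ one at a time and update $Y$. Every point of $Y$ will remain a point of $X$ plus a subset sum of the revealed vectors. Let $U=B(\tau,r/4)$. There are three stages.

*Moving.* While $|x-\tau|>r/8$, call a step successful if $w_k$ is within $r/16$ of $(r/8)(\tau-x)/|\tau-x|$. In that case, translate $Y$ and $x$ by $w_k$. The distance from $x$ to $\tau$ falls by at least $r/16$. At the end of this stage, $Y\subseteq U$.

*Growing.* While $\operatorname{vol}Y<\operatorname{vol}U/2$, replace $Y$ by $Y\cup((Y+w_k)\cap U)$. Each point of $U$ lies in $Y+w_k$ with probability at least $c\operatorname{vol}Y$. So the expected gain in volume is at least $2c'\operatorname{vol}Y$, where $c'=c\operatorname{vol}U/4$. The gain never exceeds $\operatorname{vol}Y$. Hence it is at least $c'\operatorname{vol}Y$ with probability at least $c'$, and we call this a success.

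*Hitting.* Once $\operatorname{vol}Y\ge\operatorname{vol}U/2$, a step succeeds if $\tau\in Y+w_k$. This has probability at least $2c'$.

In every stage, the conditional probability of success is bounded below by a constant depending only on $c$, $r$ and $d$. At most $C(\eta_0N+1)$ successes are needed in total. For small $\eta_0$, Azuma's inequality gives the claim. $\square$

**Proof of Lemma 6.** We will choose a small constant $\theta>0$, and then a much smaller $\eta_1>0$. Fix $p\in\mathcal G$ and a deterministic target $\tau'$, and put $\varepsilon=e^{-aL}$. We prove the following claim.

*Very likely, uniformly in $\tau'$, if*

$$\Big|\sum_{j\text{ near},\,t_j>0}q_j-\tau'\Big|\le\eta_1L,\tag{16}$$

*then there is a near selection with the required rejections and cost such that $|\sum_{j\text{ near}}y_jq_j-\tau'|\le\varepsilon$.*

The claim implies the lemma. Indeed, take $\tau'=\tau+\chi_p$, and let $E_p$ consist of the pairs for which (16) holds but no such selection exists. Lemma 3(b) applies, and (16) holds w.h.p. at $\bar p$ by Lemma 3(c).

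*Step 1: a reserve.* Choose a ball $B=B(q^\circ,2r)$ on which $f(q,q\cdot p+s)\ge c$ for $(p,s)$ close to $(p^\circ,0)$. Choose a bounded interval $I$ such that $c\le\varphi\le1-c$ on $I\times B$.

Put each block with $(t_j,q_j)\in I\times B$ in *reserve* independently with probability $\theta$. Give each reserve block a label $\hat y_j$, equal to one with probability $\varphi(t_j,q_j)$ and to zero otherwise. By Lemma 1, very likely:

- there are at most $C\theta L$ reserve blocks;
- at least $N=\lceil c\theta L\rceil$ of them have label zero;
- at least $N$ of them have label one and a quantity in $B(q^\circ,r)$.

These constants do not depend on $\theta$. For small $\theta$, the reserve contributes at most $\eta/2$ to $k_\delta$, whichever of its blocks are accepted. We also require $(1-\theta)S(\varphi)>ad$.

*Step 2: typical selections.* Call the remaining near blocks *free*. Given the data, let $P$ be the product measure that accepts free block $j$ with probability $\varphi(t_j,q_j)$. For an assignment $y$ to the free blocks, put

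$$z(y)=\sum_{j\text{ free}}y_jq_j+\sum_{j\text{ reserve}}\hat y_jq_j .$$

Apply Lemma 1 to means and variances under $P$. Very likely:

- $-\ln P(y)$ has mean at least $((1-\theta)S(\varphi)-\eta_1)L$;
- the free blocks' contribution to $Lk_\delta(y)$ has mean at most $(k_\delta(\varphi)+\eta_1)L$;
- by the balance condition, the mean of $z(y)$ is within $\eta_1L$ of $\sum_{j\text{ near},\,t_j>0}q_j$;
- all three variables have variance $O(L)$.

Let $\mathcal T$ be the set of assignments such that $0<P(y)\le\varepsilon^d$, the free blocks contribute at most $k_\delta(\varphi)+\eta/2$ to $k_\delta$, and $|z(y)-\tau'|\le3\eta_1L$. If (16) holds and $\eta_1$ is small, Chebyshev's inequality gives $P(\mathcal T)\ge1/2$.

*Step 3: their volumes are well spread.* Let $\Pi$ be the $P\otimes P$-probability that $y\ne y'$ and $|z(y)-z(y')|\le2\varepsilon$. Averaged over the data, $z(y)-z(y')$ is a sum of independent contributions from the $n$ blocks.

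If $y\neq y'$, some near block $j$ contributes $\pm q_j$. Condition on the other contributions. Then $q_j$ must lie in one of two given balls of radius $2\varepsilon$. The probability that $j$ is near and that this happens is at most $C(L^3/n)\varepsilon^d$. Summing over $j$ gives $\mathbb E\Pi\le CL^3\varepsilon^d$. By Markov's inequality, very likely $\Pi\le e^{\eta_1L/2}\varepsilon^d$.

Define

$$X=\bigcup_{y\in\mathcal T}B(z(y),\varepsilon),\qquad F=\sum_{y\in\mathcal T}P(y)\,1_{B(z(y),\varepsilon)} .$$

Then $\int F\ge c\varepsilon^d$ and $\int F^2\le C\varepsilon^d(\varepsilon^d+\Pi)$. By the Cauchy–Schwarz inequality, for large $n$,

$$\operatorname{vol}X\ge\frac{(\int F)^2}{\int F^2}\ge e^{-\eta_1L},\qquad X\subseteq B(\tau',4\eta_1L).\tag{17}$$

*Step 4: exchanges.* Let $\mathcal F$ consist of all the information except the values $(t_j,q_j)$ of the reserve blocks with label zero. The set $X$ and the counts in Step 1 are determined by $\mathcal F$. Let $\mathcal A\in\mathcal F$ be the event that those counts and (17) hold. We have shown that, very likely, either (16) fails or $\mathcal A$ holds.

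Condition on $\mathcal F$, within $\mathcal A$. The hidden blocks are independent, and their quantities have densities at least $c$ on $B$. Pair $N$ of them with $N$ reserve blocks of label one whose quantities lie in $B(q^\circ,r)$. Exchanging the labels within pair $k$ changes $z(y)$ by a vector $w_k$. These vectors are independent, with densities at least $c$ on $B(0,r)$.

Choose $\eta_1$ so small that $4\eta_1L\le\eta_0N$. By Lemma 7, with conditional probability at least $1-e^{-cL}$, some set of exchanges and some $y\in\mathcal T$ give a total quantity within $\varepsilon$ of $\tau'$. This selection has cost at most $k_\delta(\varphi)+\eta$. Every near block that it accepts has $\varphi(t_j,q_j)>0$. This proves the claim. $\square$
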